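\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Reg}{\mathcal{R}_T}
\newcommand{\Rbox}{\mathcal{R}_T^{\mathrm{box}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\title{Resilience without Decay: The Worst-Case Regret of AdaRem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
AdaRem raises or lowers the learning rate of each coordinate depending on the agreement between its gradient and its momentum. The known guarantee damps this adjustment by $\lambda^t$ and bounds the regret by $O(\sqrt T/(1-\lambda)^3)$. It says nothing at $\lambda=1$ and does not involve the momentum parameter $\beta$. In this paper, we determine the worst-case regret for all $\lambda\in[0,1]$ and $\beta\in[0,1)$. With $\tau=\min\{T,1/(1-\lambda)\}$, it is $\Theta(\sqrt T+\tau\min\{1,(1-\beta)\sqrt\tau\})$ on boxes, and $\Theta(\sqrt T+\tau\min\{1,(1-\beta)\tau\})$ over all convex sets in dimension at least two. In particular, with $\beta=1-1/T$ and no damping at all, AdaRem has $O(\sqrt T)$ regret on every box, while its worst-case regret over convex sets is linear. For general convex sets, we also find the dependence on every parameter up to a universal constant, for any non-increasing step sizes and any damping schedule.
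\end{abstract}

\section{Introduction}

Many optimizers for deep networks give each parameter its own learning rate. AdaRem \citep{liu2020} does so by comparing the current gradient with a moving average of earlier gradients. A coordinate takes a longer step when the two have the same sign and a shorter step when they do not. This adjustment, called resilience, is multiplied by a weight $\lambda^t$ in round $t$.

The main theorem of \citet{liu2020} concerns online convex optimization in $\R^d$ with base step size $\eta/\sqrt t$ and no weight decay. If the feasible set has $\ell_\infty$ diameter at most $D$ and the gradients have Euclidean norm at most $G$, it bounds the regret by
\begin{equation}\label{eq:old}
\frac{dD^2}{\eta(1-\lambda)^3}\Big[(5-4\lambda)\sqrt T+2\lambda-1\Big]+\frac{dD^2}{2\eta(1-\lambda)}+d\eta G^2(2\sqrt T-1).
\end{equation}

However, this guarantee depends on resilience being switched off at a geometric rate. At the suggested value $\lambda=0.999$, the factor $(1-\lambda)^{-3}$ is $10^9$. Moreover, the experiments of \citet{liu2020} apply the factor $\lambda$ once per epoch for 100 epochs, so that the weight never falls below $0.9$. It is therefore natural to ask how much resilience really costs, and whether it has to be switched off at all.

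We answer both questions. The answers depend on two things that do not appear in \eqref{eq:old}: the memory of the momentum and the shape of the feasible set. Table~\ref{tab:rates} lists the rates. Our contributions are as follows.
\begin{itemize}
\item We prove that damping is unnecessary on boxes. With $\lambda=1$ and $\beta=1-1/T$, the unmodified algorithm has $O(\sqrt T)$ regret, although its learning rates can keep jumping by constant factors. If the momentum is the running mean of the gradients, this holds without knowledge of $T$ (Theorem~\ref{thm:box} and Corollary~\ref{cor:box}). A matching lower bound gives the rate on boxes for all $\lambda$ and $\beta$ (Theorem~\ref{thm:boxtight}).
\item Under the assumptions of \citet{liu2020}, we prove a bound that never exceeds \eqref{eq:old} and whose $\sqrt T$ term is free of $\lambda$ (Theorem~\ref{thm:upper}). For $d\ge2$, we determine the worst-case regret up to a universal constant in all parameters at once (Theorem~\ref{thm:tight} and Corollary~\ref{cor:closed}). This shows that the result for boxes does not extend to all convex sets.
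\end{itemize}

\begin{table}[h]
\centering
\caption{Worst-case regret of AdaRem with step size $\eta/\sqrt t$, where $\tau=\min\{T,1/(1-\lambda)\}$. The hidden constants do not depend on $T$, $\lambda$ or $\beta$.}
\label{tab:rates}
\begin{tabular}{llll}
\toprule
 & Feasible sets & Regret & $\lambda=1$, $\beta=1-1/T$\\
\midrule
\citet{liu2020} & convex & $O(\sqrt T/(1-\lambda)^3)$ & no bound\\
Corollary~\ref{cor:closed} & convex, $d\ge2$ & $\Theta(\sqrt T+\tau\min\{1,(1-\beta)\tau\})$ & $\Theta(T)$\\
Theorem~\ref{thm:boxtight} & boxes, $d\ge1$ & $\Theta(\sqrt T+\tau\min\{1,(1-\beta)\sqrt\tau\})$ & $\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}

Step sizes driven by sign agreement go back at least to delta-bar-delta \citep{jacobs1988} and Rprop \citep{riedmiller1993}. Recent methods that compare the gradient with the momentum include cautious optimizers \citep{liang2024} and MGUP \citep{chang2026}. These rescale a momentum step, whereas AdaRem rescales a gradient step. We are not aware of a published regret bound for AdaRem other than \eqref{eq:old}. Three lines of work are close to our analysis.

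\paragraph{Non-monotone learning rates}
The proof of \eqref{eq:old} bounds the total variation of the inverse learning rates. In a related argument, \citet{savarese2019} corrected the analysis of AdaBound \citep{luo2019}. He obtained $O(\sqrt T)$ regret for learning rates in $[\eta_l(t),\eta_u(t)]/\sqrt t$ when $t/\eta_l(t)-(t-1)/\eta_u(t-1)$ is bounded, and showed that slowly closing envelopes can delay convergence arbitrarily. For the envelopes $1\pm\lambda_t$ of AdaRem, his condition forces $\lambda_t=O(1/t)$. Our bounds give $O(\sqrt T)$ regret for $\lambda_t=O(1/\sqrt t)$ on any convex set, and for $\lambda_t=1$ on boxes when the memory is long.

\paragraph{Inexact gradients}
Theorem~\ref{thm:upper} follows the analysis of online gradient descent by \citet{zinkevich2003} and treats resilience as an error in the gradient. This device is standard for inexact subgradient methods \citep{nedic2010}. \citet{hallak2024} study relative gradient errors for a fixed objective, and also single out boxes with coordinate-wise errors. Theorem~\ref{thm:box} concerns adversarial losses and uses the relation between the error and the past gradients.

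\paragraph{Counterexamples for adaptive methods}
\citet{reddi2018} showed that Adam can have linear regret, using periodic linear losses whose informative gradients receive a small learning rate. \citet{heilman2026} extended this to all moment parameters, and \citet{chang2026} discuss a counterexample for cautious Adam. Our lower bounds borrow the principle of \citet{reddi2018}. To match the upper bounds, they must also control the momentum of AdaRem at every scale.

\section{Method}

This section first fixes the notation and explains the idea of the analysis. We then state the results for general convex sets and for boxes. The theorems are proved in the Appendix.

\subsection{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $[y]_+=\max\{y,0\}$, and $\clip_{[0,L]}$ for the projection onto $[0,L]$. The operations $u\odot v$ and $u/v$ act coordinate-wise. A \emph{box} is a product of compact intervals.

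The feasible set $\F\subset\R^d$ is compact and convex, with $\ell_\infty$ diameter at most $D$. Its Euclidean diameter is then at most $\Delta=\sqrt d\,D$. In round $t=1,\dots,T$, the learner plays $x_t\in\F$ and receives a gradient or subgradient $g_t$ at $x_t$ of a convex loss $f_t$, with $\|g_t\|\le G$. The regret is $R_T=\sum_tf_t(x_t)-\min_{u\in\F}\sum_tf_t(u)$.

Fix step sizes $\alpha_1\ge\dots\ge\alpha_T>0$, weights $\lambda_t\in[0,1]$, a momentum parameter $\beta\in[0,1)$ and a constant $\epsilon>0$. Starting from $x_1\in\F$ and $m_1=0$, AdaRem computes
\begin{align}
a_{t,i}&=1+\lambda_t\frac{g_{t,i}\,m_{t,i}}{|g_{t,i}|\,\|m_t\|_\infty+\epsilon}\in(0,2),\label{eq:a}\\
x_{t+1}&=\argmin_{x\in\F}\Big\{\langle g_t,x\rangle+\frac1{2\alpha_t}\sum_{i=1}^d\frac{(x_i-x_{t,i})^2}{a_{t,i}}\Big\},\label{eq:x}\\
m_{t+1}&=\beta m_t+(1-\beta)g_t.\label{eq:m}
\end{align}
Step \eqref{eq:x} is the projection of $x_t-\alpha_ta_t\odot g_t$ onto $\F$ in the norm weighted by the inverse learning rates. The \emph{standard schedule} is $\alpha_t=\eta/\sqrt t$ and $\lambda_t=\lambda^t$. It gives the algorithm in Theorem~1 of \citet{liu2020}, with rounds numbered from $1$. We also allow $\lambda=1$.

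Let $\Reg$ be the supremum of $R_T$ over all admissible sets, starting points and losses. Let $\Rbox$ be the same supremum with $\F$ restricted to boxes. The two coincide when $d=1$. Finally, with the conventions $0^0=1$ and $1/0=\infty$, put
\begin{gather*}
\nu=1-\beta,\qquad \mu_t=1-\beta^{t-1},\qquad \tau=\min\Big\{T,\frac1{1-\lambda}\Big\},\\
r_t=\frac{G^2\mu_t}{\epsilon},\qquad \kappa(r)=\min\Big\{\sqrt d,\frac r{\sqrt{1+r}}\Big\},\qquad \kappa_t=\kappa(r_t).
\end{gather*}
By \eqref{eq:m}, we have $\|m_t\|\le G\mu_t$.

\subsection{Motivation}

\subsubsection{The size of the adjustment is not enough}
Take $d=1$ and $\lambda_t=1$, and let the gradients repeat the pattern $G,G,-G$. A momentum with long memory settles near $G/3$, so the multiplier $a_t$ keeps jumping between values near $1\pm G^2/(G^2+3\epsilon)$. With $\alpha_t=\eta/\sqrt t$, the inverse learning rates then have total variation of order $T^{3/2}$. The absolute values of the gradient errors
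\[
b_t=(a_t-1)\odot g_t
\]
add up to order $T$. Neither quantity can yield a sublinear regret bound.

\subsubsection{Key observation}
By \eqref{eq:a}, whatever the sign of the current gradient,
\begin{equation}\label{eq:bias}
b_{t,i}\,m_{t,i}\ge0,\qquad |b_{t,i}|\le\lambda_t\min\Big\{|g_{t,i}|,\ \frac{g_{t,i}^2|m_{t,i}|}{\epsilon}\Big\}.
\end{equation}
Consider an interval with the comparator at its left end. The error is harmful only when the momentum is negative. If the momentum is far below $-\nu D/\alpha_t$, the recent gradients have pushed to the right by much more than the length of the interval. Part of that push was absorbed at the right end, where the learner did better than the comparator. This gain pays for the later errors. Thus on a box we are charged only for a momentum of size about $\nu D/\alpha_t$, even if the true momentum is of size $G$.

On a slanted segment the situation is different. A gradient orthogonal to the segment builds up momentum in every coordinate, but it changes neither the iterate nor the regret. The adversary then obtains a momentum of size $G\mu_t$ for free.

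\subsection{AdaRem on general convex sets}

We begin with a bound that holds on every feasible set.

\begin{theorem}\label{thm:upper}
The iterates \eqref{eq:a}--\eqref{eq:m} satisfy
\[
R_T\le\frac{dD^2}{2\alpha_T}+\frac12\sum_{t=1}^T\alpha_t\|g_t\|^2+2D\sum_{t=1}^T\lambda_t\kappa_t\|g_t\|.
\]
In particular, the standard schedule gives
\begin{equation}\label{eq:new}
R_T\le\frac{dD^2}{2\eta}\sqrt T+\eta G^2\Big(\sqrt T-\frac12\Big)+2DG\tau\min\Big\{\sqrt d,\frac G{\sqrt\epsilon}\Big\}.
\end{equation}
\end{theorem}

The first two terms are the usual bound for online gradient descent. No round can cost more than $\Delta G$, and the next theorem shows that, up to a constant, this is the only possible improvement. With $1/\alpha_0=0$, define
\[
A_T=\min_{0\le n\le T}\Big\{\frac{\Delta^2}{\alpha_n}+\Delta G(T-n)\Big\},\quad
B_T=\sum_{t=1}^T\min\{\alpha_tG^2,\Delta G\},\quad
C_T=DG\sum_{t=1}^T\lambda_t\kappa_t.
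\]

\begin{theorem}\label{thm:tight}
Let $d\ge2$. For all $T\ge1$, $D,G,\epsilon>0$ and $\beta\in[0,1)$, all positive non-increasing step sizes, and all weights $\lambda_t\in[0,1]$,
\[
\frac{A_T+B_T+C_T}{14000}\le\Reg\le2(A_T+B_T+C_T).
\]
The lower bound holds with linear losses.
\end{theorem}

\begin{corollary}\label{cor:closed}
For $d\ge2$ and the standard schedule with $\lambda\in[0,1]$, the regret $\Reg$ is within universal constant factors of
\[
\min\bigg\{\sqrt d\,DGT,\ \Big(\frac{dD^2}\eta+\eta G^2\Big)\sqrt T+DG\tau\,\kappa\Big(\frac{G^2}\epsilon\min\{1,(1-\beta)\tau\}\Big)\bigg\}.
\]
For fixed $d,D,G,\eta,\epsilon$, this is $\Theta(\sqrt T+\tau\min\{1,(1-\beta)\tau\})$.
\end{corollary}

See Appendices~\ref{app:upper} and~\ref{app:tight} for the proofs. We have not optimized the constant $14000$.

\subsection{AdaRem on boxes}

For the upper bound on boxes, we also allow the momentum parameter to vary:
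\begin{equation}\label{eq:mvar}
m_{t+1}=(1-\nu_t)m_t+\nu_tg_t,\qquad \nu_t\in(0,1],\qquad \frac1{\nu_t}\le1+\frac1{\nu_{t-1}}\quad(t\ge2).
\end{equation}
The choice $\nu_t=1-\beta$ is \eqref{eq:m}. The choice $\nu_t=1/t$ makes the momentum the running mean of the gradients.

\begin{theorem}\label{thm:box}
If $\F$ is a box, the iterates \eqref{eq:a}, \eqref{eq:x}, \eqref{eq:mvar} satisfy
\[
R_T\le\frac{dD^2}{2\alpha_T}+\frac12\sum_{t=1}^T\alpha_t\|g_t\|^2+\frac D\epsilon\sum_{t=2}^T\lambda_t\nu_{t-1}\Big(\frac D{\alpha_t}+2G\Big)\|g_t\|^2.
\]
\end{theorem}

\begin{corollary}\label{cor:box}
Let $\F$ be a box and $\alpha_t=\eta/\sqrt t$. Let the weights $\lambda_t\in[0,1]$ be arbitrary, for instance all equal to $1$. With a constant momentum parameter $\beta\ge1-1/T$,
\[
R_T\le\bigg[\frac{D^2}\eta\Big(\frac d2+\frac{G^2}\epsilon\Big)+\eta G^2\bigg]\sqrt T+\frac{2DG^3}\epsilon.
\]
With $\nu_t=1/t$, simultaneously for all $T\ge1$,
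\[
R_T\le\bigg[\frac{D^2}\eta\Big(\frac d2+\frac{3G^2}\epsilon\Big)+\eta G^2\bigg]\sqrt T+\frac{2DG^3}\epsilon(1+\ln T).
\]
\end{corollary}

Thus a long memory can take the place of damping. Our last theorem gives the exact trade-off between the two.

\begin{theorem}\label{thm:boxtight}
Fix $d\ge1$ and $D,G,\eta,\epsilon>0$. For the standard schedule, uniformly over $T\ge1$, $\lambda\in[0,1]$ and $\beta\in[0,1)$,
\[
\Rbox=\Theta\big(\sqrt T+\tau\min\{1,(1-\beta)\sqrt\tau\}\big).
\]
\end{theorem}

See Appendices~\ref{app:box} and~\ref{app:boxtight} for the proofs.

\section{Comparison of the bounds}

\subsection{The earlier guarantee}
For every $\lambda<1$ and all values of the other parameters, \eqref{eq:new} is at most \eqref{eq:old}. Indeed, the last term of \eqref{eq:new} is at most
\[
\frac{2\Delta G}{1-\lambda}\le\frac{2\Delta^2}{\eta(1-\lambda)^2}+\frac{\eta G^2}2.
\]
The resulting coefficient of $\eta G^2$ is $\sqrt T\le d(2\sqrt T-1)$, and that of $\Delta^2/\eta$ is $\sqrt T/2+2(1-\lambda)^{-2}$. The bracket in \eqref{eq:old} is at least $\sqrt T+1$, so the coefficient of $\Delta^2/\eta$ there is at least $\sqrt T-\frac12+2(1-\lambda)^{-2}$, which is no smaller. In the $\sqrt T$ term, we have removed both the factor $(1-\lambda)^{-3}$ and the factor $d$ in front of $\eta G^2$. The remaining cost of resilience is additive, and it is bounded independently of the dimension.

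\subsection{Resilience without damping}
Fix $d,D,G,\eta,\epsilon$ and take the standard schedule with $\lambda=1$. Then
\[
\Rbox=\Theta\big(\min\{T,\sqrt T+\nu T^{3/2}\}\big),\qquad
\Reg=\Theta\big(\min\{T,\sqrt T+\nu T^2\}\big)\quad(d\ge2).
\]
On boxes, the worst-case regret is $O(\sqrt T)$ exactly when $1-\beta=O(1/T)$, and it is sublinear exactly when $1-\beta=o(T^{-1/2})$. Over all convex sets, $O(\sqrt T)$ regret requires $1-\beta=O(T^{-3/2})$. In that regime every multiplier is $1+O(T^{-1/2})$, so almost nothing of the adjustment is left.

\section{Conclusion}

We have determined the worst-case regret of AdaRem over convex sets and over boxes. Over convex sets, $O(\sqrt T)$ regret requires the adjustment to fade. On boxes it may persist, provided the momentum has a long memory. Like the theorem of \citet{liu2020}, our results concern convex losses without weight decay, and they do not cover the spherical variant AdaRem-S. The constants in Theorem~\ref{thm:boxtight} depend on $d,D,G,\eta,\epsilon$. In particular, the factor $G^2/\epsilon$ in Corollary~\ref{cor:box} is large for small $\epsilon$, and we have not shown that this dependence is optimal.

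\begin{thebibliography}{99}

\bibitem[Chang and Yuan(2026)]{chang2026}
D.~Chang and G.~Yuan. MGUP: A momentum-gradient alignment update policy for stochastic optimization. arXiv:2606.17526, 2026.

\bibitem[Hallak and Levy(2024)]{hallak2024}
N.~Hallak and K.~Y. Levy. A study of first-order methods with a deterministic relative-error gradient oracle. In \emph{ICML}, PMLR 235:17313--17332, 2024.

\bibitem[Heilman and Mohanty(2026)]{heilman2026}
S.~Heilman and S.~Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

\bibitem[Jacobs(1988)]{jacobs1988}
R.~A. Jacobs. Increased rates of convergence through learning rate adaptation. \emph{Neural Networks}, 1(4):295--307, 1988.

\bibitem[Liang et~al.(2024)]{liang2024}
K.~Liang, L.~Chen, B.~Liu, and Q.~Liu. Cautious optimizers: Improving training with one line of code. arXiv:2411.16085, 2024.

\bibitem[Liu et~al.(2020)]{liu2020}
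J.~Liu, C.~Lin, C.~Li, M.~Sun, J.~Yan, L.~Sheng, and W.~Ouyang. Adaptive gradient method with resilience and momentum. arXiv:2010.11041, 2020.

\bibitem[Luo et~al.(2019)]{luo2019}
L.~Luo, Y.~Xiong, Y.~Liu, and X.~Sun. Adaptive gradient methods with dynamic bound of learning rate. In \emph{ICLR}, 2019.

\bibitem[Nedi\'c and Bertsekas(2010)]{nedic2010}
A.~Nedi\'c and D.~P. Bertsekas. The effect of deterministic noise in subgradient methods. \emph{Mathematical Programming}, 125:75--99, 2010.

\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J. Reddi, S.~Kale, and S.~Kumar. On the convergence of Adam and beyond. In \emph{ICLR}, 2018.

\bibitem[Riedmiller and Braun(1993)]{riedmiller1993}
M.~Riedmiller and H.~Braun. A direct adaptive method for faster backpropagation learning: The RPROP algorithm. In \emph{IEEE International Conference on Neural Networks}, 1993.

\bibitem[Savarese(2019)]{savarese2019}
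P.~Savarese. On the convergence of AdaBound and its connection to SGD. arXiv:1908.04457, 2019.

\bibitem[Zinkevich(2003)]{zinkevich2003}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Put $v_t=(x_t-x_{t+1})/\alpha_t$. Expanding the squares gives, for every $u$,
\begin{align}
\langle g_t,x_t-u\rangle-\frac{\|x_t-u\|^2-\|x_{t+1}-u\|^2}{2\alpha_t}
&=\alpha_t\langle g_t,v_t\rangle-\frac{\alpha_t}2\|v_t\|^2+\langle g_t-v_t,x_{t+1}-u\rangle\notag\\
&\le\frac{\alpha_t}2\|g_t\|^2+\langle g_t-v_t,x_{t+1}-u\rangle.\label{eq:step}
\end{align}
The following lemma controls the last term, even when some multipliers are close to zero.

\begin{lemma}\label{lem:error}
For every $u\in\F$, we have $\langle g_t-v_t,x_{t+1}-u\rangle\le2D\lambda_t\kappa_t\|g_t\|$.
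\end{lemma}

\begin{proof}
Call the left side $E$, and drop the index $t$ from $g,v,a,m$. The optimality condition for \eqref{eq:x} is
\[
\langle g-v/a,\,x_{t+1}-y\rangle\le0\qquad\text{for all }y\in\F.
\]
Taking $y=x_t$ gives $\sum_iv_i^2/a_i\le\langle g,v\rangle$. By the Cauchy--Schwarz inequality, it follows that $\sum_iv_i^2/a_i\le\sum_ia_ig_i^2\le2\|g\|^2$. Taking $y=u$ now gives
\begin{equation}\label{eq:E}
E\le\langle v/a-v,x_{t+1}-u\rangle\le D\sum_i\frac{|1-a_i|}{a_i}|v_i|\le\sqrt2D\|g\|\Big(\sum_i\frac{(1-a_i)^2}{a_i}\Big)^{1/2}.
\end{equation}

Let $q_i=|g_im_i|/\epsilon$, so that $\sum_iq_i\le\|g\|\|m\|/\epsilon\le r_t$. By \eqref{eq:a}, $|1-a_i|\le\lambda_tq_i/(1+q_i)$, and hence $a_i\ge1/(1+q_i)$. Therefore
\[
\sum_i\frac{(1-a_i)^2}{a_i}\le\lambda_t^2\sum_iq_i\frac{q_i}{1+q_i}\le\frac{\lambda_t^2r_t^2}{1+r_t},
\]
which gives $E\le\sqrt2D\lambda_t\|g\|\,r_t/\sqrt{1+r_t}$.

It remains to show that $E\le2\lambda_t\Delta\|g\|$. If $\lambda_t\le1/2$, then $(1-a_i)^2/a_i\le2\lambda_t^2$, and the claim follows from \eqref{eq:E}. If $\lambda_t>1/2$, we use $\|v\|^2\le2\sum_iv_i^2/a_i\le2\langle g,v\rangle$. This says that $\|g-v\|\le\|g\|$, so $E\le\Delta\|g\|\le2\lambda_t\Delta\|g\|$.
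\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Sum \eqref{eq:step} over $s\le t\le n$. Since $1/\alpha_t$ is non-decreasing and $\|x_t-u\|\le\Delta$, summation by parts and Lemma~\ref{lem:error} give
\begin{equation}\label{eq:interval}
\sum_{t=s}^n\langle g_t,x_t-u\rangle\le\frac{\Delta^2}{2\alpha_n}+\sum_{t=s}^n\Big(\frac{\alpha_t}2\|g_t\|^2+2D\lambda_t\kappa_t\|g_t\|\Big).
\end{equation}
By convexity, $f_t(x_t)-f_t(u)\le\langle g_t,x_t-u\rangle$, which proves the first claim. For \eqref{eq:new}, use $\sum_{t\le T}t^{-1/2}\le2\sqrt T-1$, $\sum_{t\le T}\lambda^t\le\tau$ and $\kappa_t\le\min\{\sqrt d,G/\sqrt\epsilon\}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:tight} and Corollary~\ref{cor:closed}}\label{app:tight}

All lower bounds in this paper use losses $f_t(x)=\langle g_t,x\rangle$. Some constructions choose $g_t$ after looking at the state of the algorithm. Since AdaRem is deterministic, each of them still defines a fixed sequence of losses. We treat $A_T$, $B_T$ and $C_T$ in turn.

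\begin{lemma}\label{lem:A}
For every $d\ge1$, we have $\Reg\ge\Rbox\ge\max\{\Delta G,A_T/16\}$.
\end{lemma}

\begin{proof}
Take $\F=[0,D]^d$, $x_1=(D,\dots,D)$ and the comparator $0$. Fix $1\le n\le T$. Let $g_t=0$ for $t<n$, and $g_t=(G,\dots,G)/\sqrt d$ for $t\ge n$. The multipliers are below $2$, so round $n+j$ contributes at least $G[\Delta-2j\alpha_nG]_+$ to the regret. The case $j=0$ gives $\Rbox\ge\Delta G$. Every round with $j\le\Delta/(4\alpha_nG)$ contributes at least $\Delta G/2$. Hence $\Rbox\ge Z/8$, where
\[
Z=\max_{1\le n\le T}\min\{\Delta^2/\alpha_n,\ \Delta G(T-n+1)\}.
\]
Now let $n$ be the largest index in $\{0,\dots,T\}$ with $\Delta^2/\alpha_n\le Z$. If $n<T$, the definition of $Z$ at $n+1$ gives $\Delta G(T-n)\le Z$. This is trivial for $n=T$. Thus $A_T\le2Z$.
\end{proof}

The other two constructions use slanted segments. Let $I_k$ be a block of $k$ coordinates, with $k$ even. Let $w_k$ equal $1/\sqrt k$ on $I_k$. Let $e_k$ equal $1/\sqrt k$ on one half of $I_k$ and $-1/\sqrt k$ on the other half. Both vectors vanish outside $I_k$, and they are orthonormal. For disjoint blocks of distinct sizes, the set
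\begin{equation}\label{eq:F}
\F=\Big\{\sum_kz_ke_k:\ 0\le z_k\le L_k\Big\},\qquad L_k=\sqrt k\,D,
\end{equation}
has $\ell_\infty$ diameter $D$. On this set, \eqref{eq:x} separates over the blocks and becomes
\begin{equation}\label{eq:z}
z_{t+1,k}=\clip_{[0,L_k]}\big(z_{t,k}-\alpha_t\bar a_{t,k}\langle g_t,e_k\rangle\big),\qquad
\bar a_{t,k}=\Big(\frac1k\sum_{i\in I_k}\frac1{a_{t,i}}\Big)^{-1}.
\end{equation}
The components of $g_t$ along the vectors $w_k$ do not affect the value of the loss on $\F$.

\begin{lemma}\label{lem:B}
For $d\ge2$, we have $B_T\le9\Reg$.
\end{lemma}

\begin{proof}
Use one block of size $k=2\lfloor d/2\rfloor$, so that $L_k\ge\Delta/\sqrt2$. Use the gradients $(G/\sqrt2)(w_k\pm e_k)$. Their coordinates are non-negative, so all multipliers are at least $1$. Group the rounds in pairs $(t,t+1)$ with $t$ odd. In round $t$, choose the sign that moves $z_{t,k}$ toward the farther endpoint. In round $t+1$, choose the opposite sign. Every comparator has total loss $0$ on the pair, while the learner loses
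\[
\frac G{\sqrt2}|z_{t+1,k}-z_{t,k}|\ge\frac G{\sqrt2}\min\Big\{\frac{\alpha_tG}{\sqrt2},\frac{L_k}2\Big\}\ge\frac14\min\{\alpha_tG^2,\Delta G\}.
\]
If $T$ is odd, put $g_T=0$. The terms of $B_T$ are non-increasing, so $B_T\le8\Reg+\Delta G$. Lemma~\ref{lem:A} completes the proof.
\end{proof}

\begin{lemma}\label{lem:C}
For $d\ge2$, we have $C_T\le13930\,\Reg$.
\end{lemma}

\begin{proof}
As the momentum grows, the adversary can afford to spread its gradients over more coordinates. We therefore use blocks of several sizes. Let $K$ be the largest power of two with $2K-2\le d$. Then $K\ge2$ and $K>d/4$. Take the set \eqref{eq:F} with blocks of sizes $2,4,\dots,K$, and start at $x_1=0$.

Let $k_t$ be the largest block size that is at most $\max\{2,r_t\}$. The sequence $k_t$ is non-decreasing, and
\begin{equation}\label{eq:k}
k_t\ge4\ \Rightarrow\ r_t\ge k_t,\qquad k_t<K\ \Rightarrow\ r_t<2k_t,\qquad r_s\ge r_t/2\ \Rightarrow\ k_s\ge k_t/2.
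\end{equation}
Since $\kappa_t\le\min\{\sqrt d,\sqrt{r_t}\}$, we also have $\kappa_t\le2\sqrt{k_t}$. Define $\delta_t=\lambda_tr_t/(16r_t+100k_t)\in[0,1/16]$. If $r_t\ge2$, then $k_t\le r_t$ and $\delta_t\ge\lambda_t/116$. If $r_t<2$, then $\delta_t\ge\lambda_tr_t/232\ge\lambda_t\kappa_t/232$. In both cases,
\begin{equation}\label{eq:delta}
\sqrt{k_t}\,\delta_t\ge\lambda_t\kappa_t/232.
\end{equation}

Call a round $t\le T$ \emph{eligible} if $t\ge3$ and $\alpha_tG\le D\kappa_t$. Rounds $1$ and $2$ together contribute at most $\Delta G$ to $C_T$, because $\kappa_1=0$. Any other ineligible round contributes at most $DG\kappa_t\le\min\{\alpha_tG^2,\Delta G\}$. Split the eligible rounds by their residue modulo $3$, and let $S$ be the class with the largest sum of $\lambda_t\kappa_t$. Then
\begin{equation}\label{eq:CS}
C_T\le\Delta G+B_T+3DG\sum_{t\in S}\lambda_t\kappa_t.
\end{equation}
With $\sigma=G/10$ and $w_{2K}=0$, define
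\[
g_t=\begin{cases}
-\sigma(2w_{k_t}+e_{k_t}),&t\in S,\\
7\sigma(w_{k_{t+1}}+w_{2k_{t+1}})+\sigma(1-\delta_{t+1})e_{k_{t+1}},&t+1\in S,\\
7\sigma(w_{k_{t+1}}+w_{2k_{t+1}}),&\text{otherwise.}
\end{cases}
\]
We have $\|g_t\|^2\le99\sigma^2\le G^2$. On a block of size $k$, every positive gradient entry lies in $[6\sigma/\sqrt k,8\sigma/\sqrt k]$, and every negative entry lies in $[-3\sigma/\sqrt k,-\sigma/\sqrt k]$.

We need the following estimates. For $t\in S$, $k=k_t$ and $i\in I_k$,
\begin{equation}\label{eq:mom}
m_{t-1,i}\ge0,\qquad m_{t,i}\ge\frac{\sigma\mu_t}{\sqrt k},\qquad\|m_t\|_\infty\le\frac{16\sigma\mu_t}{\sqrt k}.
\end{equation}
To prove them, write $m_t=\sum_{s<t}\omega_sg_s$. The weights $\omega_s=\nu\beta^{t-1-s}$ are non-decreasing in $s$, and their sum is $\mu_t$.

\emph{First estimate.} Suppose that $s<t$ and $g_{s,i}<0$. Then $s\in S$, $k_s=k$ and $s\le t-3$. Hence $k_{s+2}=k$ and $g_{s+1,i}\ge6\sigma/\sqrt k$. So half of the term of round $s+1$ outweighs the term of round $s$. Since $s+1\le t-2$, this applies to $m_{t-1,i}$ as well as to $m_{t,i}$. It gives $m_{t-1,i}\ge0$ and
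\begin{equation}\label{eq:pos}
m_{t,i}\ge\frac{3\sigma}{\sqrt k}\sum_{s<t:\ g_{s,i}>0}\omega_s.
\end{equation}

\emph{Second estimate.} Let $s_0\ge1$ be the least index with $\mu_{s_0+1}\ge\mu_t/2$. Then $s_0\le t-1$ and $\mu_{s_0}<\mu_t/2$. The rounds $s_0,\dots,t-1$ have total weight
\[
1-\beta^{t-s_0}\ge\mu_t-\mu_{s_0}\ge\mu_t/2.
\]
In this range, each round of $S$ is followed by two rounds outside $S$ of no smaller weight. The rounds outside $S$ therefore have total weight at least $\mu_t/3$. For each such round $s$, \eqref{eq:k} gives $k_{s+1}\in\{k/2,k\}$, so $g_{s,i}>0$. The estimate follows from \eqref{eq:pos}.

\emph{Third estimate.} On a block of size $l\ge k$, the entries of $m_t$ are at most $8\sigma\mu_t/\sqrt k$ in absolute value. Consider a block of size $l<k$. Then $l<K$ and $r_t\ge k$. Let $s<t$ be the last round whose gradient is non-zero on $I_l$; if there is none, $m_t$ vanishes on $I_l$. If $s\notin S$, then $k_{s+1}\le l$, so $r_{s+1}<2l$. If $s\in S$, then $r_s<2l$, and $s\ge3$ gives $\mu_{s+1}\le1-\beta^{2(s-1)}\le2\mu_s$. In both cases $r_{s+1}<4l$. The total weight of the rounds up to $s$ is thus at most
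\[
\mu_{s+1}\le\mu_t\min\{1,4l/k\}\le2\mu_t\sqrt{l/k}.
\]
Multiplying by $8\sigma/\sqrt l$ completes the proof of \eqref{eq:mom}.

We now bound the regret. Let $t\in S$ and $k=k_t$. By \eqref{eq:mom}, every $i\in I_k$ satisfies $a_{t-1,i}\ge1$ and
\[
1-a_{t,i}=\frac{\lambda_t}{\|m_t\|_\infty/m_{t,i}+\epsilon/(|g_{t,i}|m_{t,i})}\ge\frac{\lambda_t}{16+100k/r_t}=\delta_t.
\]
Put $p=\alpha_t\sigma(1-\delta_t)$. By \eqref{eq:z} and $\alpha_{t-1}\ge\alpha_t$,
\[
z_{t,k}\le[z_{t-1,k}-p]_+,\qquad z_{t+1,k}\le z_{t,k}+p\le\max\{z_{t-1,k},p\}.
\]
Eligibility gives $p\le D\kappa_t/10\le L_k/5$. No other block moves in these two rounds, and no block moves outside such pairs of rounds. By induction, every coordinate $z_{s,l}$ stays in $[0,L_l/2]$.

Compare with $u=\sum_lL_le_l$. Rounds $t-1$ and $t$ contribute
\[
\sigma(1-\delta_t)(z_{t-1,k}-L_k)+\sigma(L_k-z_{t,k})\ge\sigma\delta_t(L_k-z_{t,k})\ge\frac{DG\sqrt k\,\delta_t}{20},
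\]
and rounds outside these pairs contribute $0$. By \eqref{eq:delta}, $DG\sum_{t\in S}\lambda_t\kappa_t\le4640\,\Reg$. Substituting this in \eqref{eq:CS} and using Lemmas~\ref{lem:A} and~\ref{lem:B} gives $C_T\le(1+9+13920)\Reg$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Lemmas~\ref{lem:A}--\ref{lem:C} give the lower bound. For the upper bound, let $n$ attain the minimum in $A_T$. Each round after $n$ costs at most $\Delta G$. The rounds $t\le n$ with $\alpha_tG>\Delta$ form an initial segment. Each of them costs at most $\Delta G$, which is its term in $B_T$. The remaining rounds, if any, form an interval ending at $n$, and we apply \eqref{eq:interval} to it. The total is at most $A_T+B_T+2C_T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
We use the elementary bounds
\begin{equation}\label{eq:geo}
\sum_{t\le T}\lambda^t\le\tau,\qquad\sum_{t\le T}t\lambda^t\le\tau^2,\qquad\lambda^t\ge(1-1/\tau)^\tau\ge\tfrac14\quad\text{if }t\le\tau\text{ and }\tau\ge2.
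\end{equation}
Put $r=G^2\min\{1,\nu\tau\}/\epsilon$. The function $\kappa(y)$ is non-decreasing, and $\kappa(y)/y$ is non-increasing. Since $\mu_t\le\min\{1,\nu t\}$, we have $\kappa_t\le(1+t/\tau)\kappa(r)$. Hence $C_T\le2DG\tau\kappa(r)$. Theorem~\ref{thm:upper} and the trivial bound $\Reg\le\Delta GT$ give the upper bound.

For the lower bound, the cases $n\ge T/2$ and $n<T/2$ in the definition of $A_T$ show that
\begin{equation}\label{eq:Alow}
A_T\ge\tfrac12\min\{\Delta^2\sqrt T/\eta,\ \Delta GT\}.
\end{equation}
Also, $B_T\ge\min\{\eta G^2\sqrt T,\Delta GT\}$. If $\tau<4$, then $DG\tau\kappa(r)\le4\Delta G\le4\Reg$. If $\tau\ge4$, the interval $[\tau/2,\tau]$ contains at least $\tau/4$ integers $t$. Each has $\lambda^t\ge1/4$ and $\mu_t\ge1-e^{-\nu\tau/4}\ge\min\{1,\nu\tau\}/8$. Thus $C_T\ge DG\tau\kappa(r)/128$. Theorem~\ref{thm:tight} now gives the lower bound. For the last claim, note that $\kappa(r)=\Theta(\min\{1,\nu\tau\})$ when $d,G,\epsilon$ are fixed.
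\end{proof}

\section{Proof of Theorem~\ref{thm:box} and Corollary~\ref{cor:box}}\label{app:box}

On a box, step \eqref{eq:x} clips each coordinate separately. We fix one coordinate, drop its index, and translate its interval to $[0,L]$ with $L\le D$. Put $M_1=0$, and $M_t=m_t/\nu_{t-1}$ for $t\ge2$. Then
\begin{equation}\label{eq:scalar}
x_{t+1}=\clip_{[0,L]}\big(x_t-\alpha_t(g_t+b_t)\big),\qquad M_{t+1}=\rho_tM_t+g_t,
\end{equation}
where $\rho_1=0$, and $\rho_t=(1/\nu_t-1)\nu_{t-1}\in[0,1]$ for $t\ge2$ by \eqref{eq:mvar}. With $\nu_0=0$, \eqref{eq:bias} gives
\begin{equation}\label{eq:bscalar}
b_tM_t\ge0,\qquad|b_t|\le G,\qquad|b_t|\le\lambda_t\nu_{t-1}g_t^2|M_t|/\epsilon.
\end{equation}
We use nothing else about the influence of the other coordinates. Define the potential
\[
\Phi_\alpha(x,M)=\frac{x^2}{2\alpha}+L\Big[-M-\frac x\alpha-G\Big]_+.
\]
Its second term stores the gain made at the right endpoint.

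\begin{lemma}\label{lem:potential}
In every round,
\[
g_tx_t+\Phi_{\alpha_t}(x_{t+1},M_{t+1})-\Phi_{\alpha_t}(x_t,M_t)-\frac{\alpha_tg_t^2}2\le\frac{D\lambda_t\nu_{t-1}g_t^2}\epsilon\Big(\frac D{\alpha_t}+2G\Big).
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and write $x'$ and $M'$ for the next values. Put
\[
v=\frac{x-x'}\alpha,\qquad W=gx+\frac{(x')^2-x^2}{2\alpha}-\frac{\alpha g^2}2.
\]
By \eqref{eq:scalar}, $(g+b-v)(x'-u)\le0$ for every $u\in[0,L]$. Applying the scalar form of \eqref{eq:step} with $u=0$ and with $u=L$, we obtain
\begin{equation}\label{eq:W}
W\le-bx',\qquad W\le L(g-v)+b(L-x').
\end{equation}
Let $Y=-M-x/\alpha-G$ and $Y'=-M'-x'/\alpha-G$, so that $Y'-Y=(1-\rho)M-g+v$. The left side of the lemma equals
\[
Q=W+L[Y']_+-L[Y]_+.
\]
There are three cases.
\begin{enumerate}
\item[(1)] $M\ge0$. Then $b\ge0$, so $W\le0$ by the first bound in \eqref{eq:W}. Also $M'\ge-G$, so $Y'\le0$. Hence $Q\le0$.
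\item[(2)] $M<0$ and $Y'>0$. Then $b\le0$, so $W\le L(g-v)$ by the second bound in \eqref{eq:W}. Also $[Y']_+-[Y]_+\le Y'-Y\le v-g$. Hence $Q\le0$.
\item[(3)] $M<0$ and $Y'\le0$. The first bound in \eqref{eq:W} gives $Q\le L(|b|-[Y]_+)$. If $Y\ge G$, then $Q\le0$. If $Y<G$, then $|M|<D/\alpha+2G$, and the claim follows from $Q\le D|b|$ and \eqref{eq:bscalar}.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
The potential is non-negative, and $\Phi_{\alpha_1}(x_1,0)\le D^2/(2\alpha_1)$. Since $x\ge0$, its second term does not increase when $\alpha$ decreases. Therefore
\[
\Phi_{\alpha_t}(x_t,M_t)-\Phi_{\alpha_{t-1}}(x_t,M_t)\le\frac{D^2}2\Big(\frac1{\alpha_t}-\frac1{\alpha_{t-1}}\Big)\qquad(t\ge2).
\]
Summing Lemma~\ref{lem:potential} gives, for $u=0$,
\[
\sum_{t=1}^Tg_t(x_t-u)\le\frac{D^2}{2\alpha_T}+\frac12\sum_{t=1}^T\alpha_tg_t^2+\frac D\epsilon\sum_{t=2}^T\lambda_t\nu_{t-1}\Big(\frac D{\alpha_t}+2G\Big)g_t^2.
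\]
The reflection $(x,g,b,M)\mapsto(L-x,-g,-b,-M)$ preserves \eqref{eq:scalar} and \eqref{eq:bscalar}, so the same bound holds for $u=L$. The left side is affine in $u$, so the bound holds for all $u\in[0,L]$. Summing over the coordinates and using the convexity of the losses proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
Apply Theorem~\ref{thm:box} with $\|g_t\|\le G$ and $\sum_t\alpha_t\le2\eta\sqrt T$. If $\nu_t=\nu\le1/T$, then $\sum_{t=2}^T\nu\sqrt t\le\sqrt T$ and $\sum_{t=2}^T\nu\le1$. If $\nu_t=1/t$, then
\[
\sum_{t=2}^T\frac{\sqrt t}{t-1}\le\sqrt2\sum_{s=1}^{T-1}\frac1{\sqrt s}\le3\sqrt T,\qquad\sum_{t=2}^T\frac1{t-1}\le1+\ln T.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:boxtight}}\label{app:boxtight}

In this section, hidden constants depend only on $d,D,G,\eta,\epsilon$. Put $V=\tau\min\{1,\nu\sqrt\tau\}$.

\subsection{The upper bound}
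Theorem~\ref{thm:upper} gives $\Rbox=O(\sqrt T+\tau)$. By \eqref{eq:geo} and the Cauchy--Schwarz inequality, $\sum_{t\le T}\lambda^t\sqrt t\le\tau^{3/2}$. So Theorem~\ref{thm:box} gives $\Rbox=O(\sqrt T+\nu\tau^{3/2})$. Together, these bounds yield $\Rbox=O(\sqrt T+V)$.

\subsection{The lower bound}
Lemma~\ref{lem:A} and \eqref{eq:Alow} give $\Rbox=\Omega(\sqrt T)$. It therefore suffices to prove
\begin{equation}\label{eq:goal}
V=O(\Rbox+\sqrt T).
\end{equation}
We use gradients supported on one coordinate, which reduces the problem to $d=1$. After replacing $\eta$ by $\eta G/D$ and $\epsilon$ by $\epsilon/G^2$, we may take $\F=[0,1]$ and $G=1$. Define the constants
\[
J=23+\frac{16}\epsilon,\qquad\zeta=\min\Big\{\frac1{4J\eta},\ \frac\epsilon{128(1+J)(1+\epsilon)}\Big\},\qquad\Lambda=5+\frac{2J}\zeta+\ln\frac{3J}\zeta.
\]
Note that $\zeta\le\min\{1/8,\epsilon/2\}$. Put
\[
\alpha=\eta/\sqrt\tau,\qquad h=\zeta\sqrt\tau,\qquad H=\min\{h,1/\nu\}.
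\]
If $h<4$, then $V=O(1)$. If $\nu\tau<2\Lambda$, then $V=O(\sqrt T)$. So we may assume that $h\ge4$ and $\nu\tau\ge2\Lambda$. In particular, $H\ge1$ and $\tau\ge4$. We also have $J\alpha H\le J\eta\zeta\le1/4$.

We work in the window $\tau/4\le t\le\tau$. It contains at least $\tau/2$ rounds, and in it $\alpha\le\alpha_t\le2\alpha$ and $\lambda^t\ge1/4$. With $M_t=m_t/\nu$, we have
\begin{equation}\label{eq:oned}
M_{t+1}=M_t-\nu M_t+g_t,\qquad|\nu M_t|\le1,\qquad b_t=\lambda^t\frac{g_t^2\,\nu M_t}{|g_t|\,\nu|M_t|+\epsilon}.
\end{equation}
Call a state $(x,M)$ \emph{centered} if $|x-\frac12|\le\alpha H$ and $|M|\le\zeta H$. The next lemma builds a cycle that collects positive error with large gradients. It then returns to the center with small gradients, for which the error is much smaller.

\begin{lemma}\label{lem:cycle}
Suppose that the state is centered at a round of the window, and that at least $\Lambda/\nu$ rounds of the window remain. Then there is a sequence of at most $\Lambda/\nu$ gradients in $[-1,1]$ after which the state is centered again. Along this sequence, the iterates stay in $[\frac14,\frac34]$, no clipping occurs, and
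\[
\sum_tb_t(1-x_t)\ge\frac H{64(1+\epsilon)}.
\]
\end{lemma}

\begin{proof}
\emph{Phase 1.} Let $n=\lceil1/\nu\rceil\le2/\nu$. For $2n$ rounds, take $g_t=1$ if $M_t<h$, and $g_t=-1$ otherwise. By \eqref{eq:oned}, a step with $g_t=1$ gives $M_t\le M_{t+1}\le h+1$. A step with $g_t=-1$ gives $h/2\le h-2\le M_{t+1}\le M_t$. Hence, throughout the phase and at its end,
\[
-\zeta H\le M_t\le\min\{h+1,1/\nu\}\le2H.
\]
In the last $n$ rounds of the phase, we have $M_t\ge H/2$. This is clear if a gradient $-1$ has already occurred in the phase. Otherwise, $M_t\ge(1-\beta^n)/\nu-\zeta H\ge(1-e^{-1}-\frac18)H\ge H/2$. So \eqref{eq:oned} gives the following bounds for sums over the phase:
\begin{equation}\label{eq:phase}
\sum_t[b_t]_+\ge\frac H{8(1+\epsilon)},\qquad\sum_t[-b_t]_+\le\frac{2\zeta H}\epsilon,\qquad\sum_t|b_t|\le\frac{8H}\epsilon.
\end{equation}
Since $g_t=M_{t+1}-M_t+\nu M_t$, every partial sum of the gradients of the phase is at most $3H+8H=11H$ in absolute value. The step sizes are non-increasing and at most $2\alpha$. Summation by parts therefore bounds every partial sum of $\alpha_tg_t$ by $22\alpha H$ in absolute value. Together with \eqref{eq:phase}, this shows that the iterates computed without clipping satisfy
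\[
|x_t-\tfrac12|\le(1+22+16/\epsilon)\alpha H=J\alpha H\le\tfrac14.
\]
Thus no clipping occurs.

\emph{Phase 2.} As long as $|x_t-\frac12|>\alpha H$, take $g_t=\zeta\sign(x_t-\frac12)$. Here $|a_t-1|\le\zeta/\epsilon\le1/2$. Each step moves toward $\frac12$ by at least $\alpha\zeta/2$ and by at most $3\alpha\zeta\le\alpha H$, so it does not cross $\frac12$. The phase therefore lasts at most $2JH/\zeta$ rounds. Since $|b_t|\le\zeta^2/\epsilon$, its errors satisfy $\sum_t|b_t|\le2J\zeta H/\epsilon$. At its end, $|M_t|\le2H+2JH\le3JH$.

\emph{Phase 3.} Take $g_t=0$ for $\lceil\nu^{-1}\ln(3J/\zeta)\rceil$ rounds. The iterate does not move, $b_t=0$, and $|M_t|$ falls to at most $\zeta H$. The state is now centered.

Since $H\le1/\nu$, the three phases take at most $\Lambda/\nu$ rounds. Finally, $1-x_t\in[\frac14,\frac34]$ throughout, so the choice of $\zeta$ gives
\[
\sum_tb_t(1-x_t)\ge\frac H{32(1+\epsilon)}-\frac{2(1+J)\zeta H}\epsilon\ge\frac H{64(1+\epsilon)}.\qedhere
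\]
\end{proof}

We can now prove \eqref{eq:goal}. Start at $x_1=\frac12$, and use zero gradients until the window opens. Run
\[
N=\Big\lfloor\frac{\nu\tau}{2\Lambda}\Big\rfloor\ge\frac{\nu\tau}{4\Lambda}
\]
cycles of Lemma~\ref{lem:cycle}. They fit in the window because $N\Lambda/\nu\le\tau/2$. Use zero gradients afterwards.

Let $y_t=(x_t-1)^2\in[0,1]$. There is no clipping, so $(g_t+b_t)(x_t-1)\ge(y_t-y_{t+1})/(2\alpha_t)$. Since $1/\alpha_t$ is non-decreasing, summation by parts gives
\[
\sum_{t\le\tau}(g_t+b_t)(x_t-1)\ge-\frac1{2\alpha_{\lfloor\tau\rfloor}}\ge-\frac{\sqrt T}{2\eta}.
\]
The regret against $u=1$ is therefore
\[
\sum_{t\le\tau}g_t(x_t-1)=\sum_{t\le\tau}(g_t+b_t)(x_t-1)+\sum_{t\le\tau}b_t(1-x_t)\ge\frac{\tau\nu H}{256\Lambda(1+\epsilon)}-\frac{\sqrt T}{2\eta}.
\]
As $\tau\nu H=\tau\min\{\zeta\nu\sqrt\tau,1\}\ge\zeta V$, this proves \eqref{eq:goal} and completes the proof of Theorem~\ref{thm:boxtight}.\qed

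\end{document}
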